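# The Price of Smoothing in Nuclear Norm IRLS: Frozen Subspaces and Exact Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) minimises a nuclear norm through a sequence of weighted regressions. The same iteration underlies multi-task feature learning and linear recursive feature machines. It depends on a smoothing parameter $\varepsilon_k$, and existing guarantees either keep this parameter away from zero or assume a null space property. We determine its worst-case behaviour without either restriction. A nonincreasing schedule solves every instance if and only if it tends to zero and is not summable, so geometric schedules fail. With the best schedule, relative accuracy $\delta$ on matrices with $d$ rows takes $\Theta(d\,\delta^{-3/2})$ iterations when singular values are smoothed by $\sqrt{\sigma^2+\varepsilon^2}$, and $\Theta(d\,\delta^{-2})$ when they are smoothed by $\max(\sigma,\varepsilon)$. The lower bounds cover adaptive schedules. For the first smoothing and a standard class of regression problems, we also show that a summable schedule misses the solution from almost every initial weight.

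## 1 Introduction

A simple way to learn low-dimensional features is to alternate two steps: fit a linear predictor under a weighted quadratic penalty, then recompute the weight from that predictor. This is the IRLS algorithm for the nuclear norm [9, 14]. Up to normalisation, it is also convex multi-task feature learning [2] and the linear recursive feature machine with exponent $1/4$ [15].

The weight becomes singular as the predictor approaches low rank, so its eigenvalues are smoothed at some level $\varepsilon$. A fixed $\varepsilon$ biases the solution. Implementations therefore decrease it, often geometrically [13, 14], or set it to zero [15]. Two basic questions have, to our knowledge, remained open outside the regime of exact recovery. *Which schedules reach the minimum? How many iterations does the best schedule need?* We answer both.

**Informal statement of the result.** We call $\sqrt{\sigma^2+\varepsilon^2}$ *soft* smoothing and $\max(\sigma,\varepsilon)$ *clipped* smoothing.

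**Theorem 1 (Main result, informal).** *Consider IRLS on matrices with $d$ rows, with a nonincreasing schedule $(\varepsilon_k)$.*

1. ***(Complexity, Corollary 1.)*** *Under the best schedule, the worst-case number of iterations for relative accuracy $\delta$ is $\Theta(d\,\delta^{-3/2})$ with soft smoothing and $\Theta(d\,\delta^{-2})$ with clipped smoothing.*
2. ***(Admissible schedules, Corollary 2.)*** *For either smoothing, the objective converges to its minimum on every instance if and only if $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$.*
3. ***(Typical failure, Proposition 3.)*** *On regression problems with a low-rank solution and a dual margin, soft smoothing with a summable schedule fails from almost every initial weight.*

**Link with feature learning.** Without smoothing, the iteration has a continuum of fixed points, indexed by feature subspaces. Once the small singular values have collapsed, the learned subspace stops rotating, whether or not it is the right one. Smoothing restores a slow rotation at a speed proportional to $\varepsilon_k$. Thus $\sum_k\varepsilon_k$ measures the time available for correcting the features.

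## 2 Related work

**Smoothing bounded away from zero.** Argyriou, Evgeniou and Pontil [2] prove convergence to the smoothed minimiser for fixed $\varepsilon$. They also observe that the range of the weight cannot grow without smoothing. Mohan and Fazel [14] and Lu, Lin and Yan [13] prove similar convergence results. The fixed points of linear recursive feature machines are likewise characterised for $\varepsilon>0$ [4, 15]. Beck [3] gives a sublinear rate for alternating minimisation and IRLS. In our setting, this type of argument yields $O(d\,\delta^{-2})$ iterations, which is the best assumption-free bound we know of.

**Exact recovery.** Under a null space property, adaptive schedules recover sparse vectors [6] and low-rank matrices [9, 14]. Kümmerle, Mayrink Verdun and Stöger [10] prove a global linear rate for vectors. The closest recent work is by Kümmerle, Masak and Stöger [11], who obtain linear rates for the nuclear norm under a null space property. These rates concern recovery from linear equations. They do not cover general constraints or penalised regression.

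**Modified iterations.** For vectors, assumption-free complexity bounds are known for damped or otherwise modified reweighting rules [7, 16]. We study the unmodified matrix iteration.

**Drift along fixed points.** That a small perturbation induces slow motion along a manifold of equilibria is a classical idea [8]. Non-summability conditions arise for this reason in Tikhonov regularisation [5]. There the perturbation selects among solutions, whereas here it is needed to leave non-solutions. The proof of Proposition 3 combines a Lyapunov–Perron uniqueness argument with the pull-back of null sets used for saddle avoidance [12].

## 3 Setting and preliminaries

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms. The problem is
$$F^\star=\min_{X\in\mathbb R^{d\times m}}F(X),\qquad F(X)=f(X)+\|X\|_* .$$

**Assumption 1.** The function $f:\mathbb R^{d\times m}\to[0,+\infty]$ is proper, convex and lower semicontinuous.

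This holds throughout. It covers least squares losses and indicator functions of affine subspaces, and it ensures that a minimiser $X^\star$ exists.

A *schedule* is a sequence $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. From a weight $D_0\succ0$, by default the identity, IRLS computes
$$X_{k+1}=\operatorname*{argmin}_X\ f(X)+\tfrac12\operatorname{tr}(X^\top D_k^{-1}X),\qquad D_{k+1}=\phi_{\varepsilon_{k+1}}\big((X_{k+1}X_{k+1}^\top)^{1/2}\big). \tag{1}$$
The function $\phi_\varepsilon$ acts on eigenvalues. It equals $\sqrt{\sigma^2+\varepsilon^2}$ for soft smoothing [2, 13, 14, 15] and $\max(\sigma,\varepsilon)$ for clipped smoothing [9]. Both are nondecreasing and $1$-Lipschitz, and satisfy
$$\max(\sigma,\varepsilon)\le\phi_\varepsilon(\sigma)\le\sigma+\varepsilon. \tag{2}$$
Whenever we allow $\varepsilon_k=0$, we check that the weights remain positive definite.

### 3.1 Frozen subspaces

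The optimality condition in (1) reads
$$X_{k+1}=D_kG_k,\qquad G_k\in-\partial f(X_{k+1}). \tag{3}$$
If $D_k$ is nearly supported on a subspace and $G_k$ is bounded, the columns of $X_{k+1}$ nearly lie in that subspace. The small eigenvalues of $D_k$ therefore limit how fast its leading eigenspace can turn. All our results come from quantifying this limit.

## 4 IRLS as a slow rotation

### 4.1 Upper bounds

**Proposition 1.** *Let the schedule be positive, and set $R=F(X_1)+d\varepsilon_1$ and $T_{j,k}=\sum_{i=j}^{k-1}\varepsilon_i$. For every $D_0\succ0$ and all $1\le j<k$,*
$$F(X_k)-F^\star\le\begin{cases}\max\big\{2d\varepsilon_j,\ R\,(200R/T_{j,k})^2\big\}&\text{(soft)},\\[2pt] \max\big\{d\varepsilon_j,\ 32R^2/T_{j,k}\big\}&\text{(clipped)}.\end{cases}$$

Neither bound involves the smoothness or conditioning of $f$. The clipped bound follows the classical argument [3]. The soft bound is new.

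**Sketch of proof.** Suppose that $\|G_k\|=1+\omega$ for a small $\omega>0$, with top left singular vector $v$, and let $t=v^\top D_k^{-1}v$. With soft smoothing, increasing the weight along $v$ gains about $(\omega+\varepsilon^2t^2)^2/t$. Using only $t\le1/\varepsilon$ gives a gain of $\varepsilon\omega^2$. Keeping the second term and minimising over $t$ gives $\varepsilon\omega^{3/2}$. Convexity then relates $\omega$ to the optimality gap. The full proof is in Appendix A.1.

### 4.2 Lower bounds

One family of instances gives all our worst-case lower bounds.

**Proposition 2.** *There are universal constants $s_0,c_0>0$ with the following property. For every $d\ge4$ and $0<s\le s_0$, there is an affine subspace of $\mathbb R^{d\times(d+1)}$ whose indicator function $f$ is hard for every schedule. More precisely, let*
$$k_1=\inf\Big\{k\ge1:\varepsilon_k<\frac{56s}{d-3}\Big\},\qquad \Gamma_k=\sum_{k_1<j<k}\varepsilon_j\,\gamma_{j-k_1},$$
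*where $\gamma_i=i^{-1/2}+s^{1/2}$ for soft smoothing and $\gamma_i=s$ for clipped smoothing. Then the iterates started from $D_0=I$ have rank $d$, they satisfy $F(X_1)\le3$, and*
$$\Gamma_k\le c_0\quad\Longrightarrow\quad F(X_k)-F^\star>c_0s .$$

**Sketch of proof.** The instance contains a $2\times2$ block whose normalised weight is a point of the unit disc. The boundary circle consists of rank-one weights, and the optimum lies near one point of it. The pull towards that point is carried by $d-3$ singular values of size $s/d$. While $\varepsilon_k\gg s/d$, smoothing hides them and the iterate heads elsewhere. Once $\varepsilon_k\lesssim s/d$, they become visible, but a barrier function shows that only smoothing can bring the iterate close to the optimum. Its cumulative effect is $O(\Gamma_k)$. The full proof is in Appendix A.2.

**Corollary 1 (Exact complexity).** *Let $\alpha=3/2$ for soft smoothing and $\alpha=2$ for clipped smoothing.*

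1. *For $0<\delta\le1$ and every instance with $F(X_1)>0$, the constant schedule $\varepsilon_k=\delta F(X_1)/(2d)$ gives $F(X_k)-F^\star\le\delta F(X_1)$ for all $k\ge1+750\,d\,\delta^{-\alpha}$.*
2. *There is a universal $c>0$ such that, for all $d\ge4$ and $0<\delta\le c$, some instance started from $D_0=I$ satisfies $F(X_k)-F^\star>\delta F(X_1)$ for every schedule and all $1\le k\le c\,d\,\delta^{-\alpha}$.*

*Proof.* For the first part, apply Proposition 1 with $j=1$ and $R\le\frac32F(X_1)$. For the second, take $s=3\delta/c_0$ in Proposition 2. Then
$$\Gamma_k\le\frac{56s}{d-3}\big(2\sqrt k+k\sqrt s\big)\quad\text{(soft)},\qquad\Gamma_k\le\frac{56ks^2}{d-3}\quad\text{(clipped)}.$$
In each case $\Gamma_k\le c_0$ for $k\le c_1d\,s^{-\alpha}$, where $c_1>0$ is a small universal constant. ∎

The hard instance is chosen before the schedule. The lower bound therefore applies to any rule that computes a nonincreasing $\varepsilon_k$ from the iterates, or even from the solution.

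**Corollary 2 (Admissible schedules).** *Fix either smoothing and a schedule. If $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$, then $F(X_k)\to F^\star$ for every instance and every $D_0\succ0$. Otherwise, there is an affinely constrained instance in $\mathbb R^{4\times5}$ on which the iterates from $D_0=I$ have full rank and $\inf_kF(X_k)>F^\star$.*

*Proof.* For sufficiency, let $k\to\infty$ and then $j\to\infty$ in Proposition 1. For necessity, use Proposition 2 with $d=4$. We have $\Gamma_k\le2\sum_{j:\,\varepsilon_j<56s}\varepsilon_j$. If $\inf_j\varepsilon_j>0$, this sum is empty for small $s$. If the schedule is summable, it tends to zero with $s$ by dominated convergence. In both cases, some $s>0$ gives $\Gamma_k\le c_0$ for all $k$. ∎

### 4.3 Freezing is typical

Failure of summable schedules is not confined to designed instances. Let $f(X)=\frac12\|\mathcal AX-y\|_2^2$, with the regularisation strength absorbed into $(\mathcal A,y)$.

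**Assumption 2.** The matrix $\mathcal A^*y$ has rank $d$. The minimiser $X^\star$ is unique, with rank $0<r<d$. The dual certificate $G^\star=-\nabla f(X^\star)$ satisfies $\sigma_{r+1}(G^\star)<1/\sqrt2$.

Optimality already gives $\sigma_{r+1}(G^\star)\le1$, so the last condition is strict complementarity with a margin. We verify the assumption for a standard model in Section 5.

**Proposition 3.** *Under Assumption 2, fix a summable schedule, possibly zero, and use soft smoothing. For Lebesgue-almost every $D_0\succ0$, all iterates have rank $d$ and $\lim_kF(X_k)>F^\star$.*

**Sketch of proof.** Near the solution, the small eigenvalues of $D_k$ are summable, and so are the rotations of its leading eigenspace. Once the other coordinates of the weight are fixed, at most one position of that eigenspace leads to $X^\star$. The full proof is in Appendix A.3.

**Comparison with Argyriou, Evgeniou and Pontil.** The obstruction noted in [2] requires an exactly singular weight. In Corollary 2 and Proposition 3, every weight is positive definite. The subspace freezes because the small eigenvalues decay too fast, although none ever vanishes.

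## 5 Examples

**Polynomial schedules.** By Corollary 2, $\varepsilon_k=k^{-a}$ solves every instance exactly when $0<a\le1$. With soft smoothing, the choice
$$\varepsilon_k=F(X_1)\,d^{-1/3}(k+d)^{-2/3}$$
needs no target accuracy. Proposition 1 with $j=\lceil k/2\rceil$ gives relative error $O((d/k)^{2/3})$ for $k\ge2d$, which is optimal by Corollary 1.

**Geometric schedules.** Let $\varepsilon_k=(1-\eta)^{k-1}F(X_1)/d$, with $d\ge4$ and $0<\eta\le1/d$. The worst-case *limiting* relative error is
$$\Theta\big((d\eta)^{2/3}\big)\quad\text{(soft)},\qquad\Theta\big((d\eta)^{1/2}\big)\quad\text{(clipped)}.$$
For the upper bounds, use $T_{j,\infty}=\varepsilon_j/\eta$ and choose $j$ so that $d\varepsilon_j/F(X_1)$ is within a factor $4/3$ of $(d\eta)^{1/\alpha}$. For the lower bounds, summing the series gives $\Gamma_\infty=O\big(\frac sd(\eta^{-1/2}+s^{1/2}\eta^{-1})\big)$ and $\Gamma_\infty=O\big(\frac{s^2}{d\eta}\big)$ respectively. It then suffices to take $s$ to be a small multiple of $(d\eta)^{1/\alpha}$.

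**Multi-output regression.** Let $x_i\sim\mathcal N(0,I_d)$ and $y_i=W^\top x_i+\zeta_i$, with independent standard Gaussian noise $\zeta_i\in\mathbb R^m$. Suppose that $d\le m$ and that $W$ has rank $0<r<d$. For $0<\lambda<\sigma_r(W)$, take
$$f(X)=\frac1{2n\lambda}\sum_{i=1}^n\|X^\top x_i-y_i\|_2^2 .$$
As $n\to\infty$, the minimiser converges almost surely to the singular value soft-thresholding of $W$ at level $\lambda$. This limit has rank $r$, and its certificate has $\sigma_{r+1}=0$. For large $n$, continuity gives $\operatorname{rank}X^\star\ge r$ and $\sigma_{r+1}(G^\star)<1/\sqrt2$, and the latter forces $\operatorname{rank}X^\star\le r$. For $n\ge d$, almost surely, $f$ is strongly convex and $\sum_ix_iy_i^\top$ has rank $d$. Assumption 2 thus holds almost surely for all large $n$.

## 6 Conclusion

Smoothing in nuclear norm IRLS drives the rotation of the feature subspace. It must vanish to remove the bias, and it must not be summable if the rotation is to finish. Balancing these requirements gives the exact worst-case complexity and separates the two usual forms of smoothing.

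Our lower bounds concern one-sided weights and nonincreasing schedules. They do not cover restarts or the two-sided weights studied in [11]. We also do not know whether the constant $1/\sqrt2$ in Assumption 2 can be replaced by $1$.

## References

1. H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
2. A. Argyriou, T. Evgeniou and M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.
3. A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25, 2015.
4. A. Cheng, B. T. Kiani, Y. M. Lu and A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.
5. R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations* 245, 2008.
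6. I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63, 2010.
7. A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.
8. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.
9. M. Fornasier, H. Rauhut and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM J. Optim.* 21, 2011.
10. C. Kümmerle, C. Mayrink Verdun and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.
11. C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
12. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
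13. C. Lu, Z. Lin and S. Yan. Smoothed low rank and sparse matrix recovery by iteratively reweighted least squares minimization. *IEEE Trans. Image Process.* 24, 2015.
14. K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *JMLR* 13, 2012.
15. A. Radhakrishnan, M. Belkin and D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. *PNAS* 122, 2025.
16. D. Straszak and N. K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

# Appendix

## A Main proofs

### A.1 Proof of Proposition 1

Let $S\succeq0$ have eigenvalues $\lambda_i$, and let $D'\succ0$. In an eigenbasis of $S$, the inequality $(D'^{-1})_{ii}\ge1/D'_{ii}$ gives
$$h_S(D'):=\tfrac12\operatorname{tr}(D'^{-1}S)+\tfrac12\operatorname{tr}D'\ \ge\ \tfrac12\sum_i\big(\lambda_i/D'_{ii}+D'_{ii}\big).$$
Hence $h_S\ge\operatorname{tr}S^{1/2}$, and the minimum of $h_S$ over $D'\succeq\varepsilon I$ is attained at $\max(S^{1/2},\varepsilon)$.

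**Soft smoothing.** For $k\ge1$, let $V_k=f(X_k)+\operatorname{tr}D_k$, so that $F(X_k)\le V_k\le F(X_k)+d\varepsilon_k$. Fix $k$ and write
$$\varepsilon=\varepsilon_k,\quad D=D_k,\quad X=X_{k+1}=DG,\quad H=GG^\top+\varepsilon^2D^{-2},\quad S=XX^\top+\varepsilon^2I=DHD .$$

*1) Descent.* We have $V_k=f(X_k)+h_{X_kX_k^\top+\varepsilon^2I}(D)$. The definition of $X$ therefore gives $V_k\ge f(X)+h_S(D)$. Since $\varepsilon_{k+1}\le\varepsilon$, we also have $V_{k+1}\le f(X)+\operatorname{tr}S^{1/2}\le f(X)+h_S(D')$ for every $D'\succ0$. Thus
$$\Delta:=V_k-V_{k+1}\ge h_S(D)-h_S(D'). \tag{4}$$
In particular, $V_k$ is nonincreasing and at most $R$. This step also holds for $\varepsilon=0$, provided that $D\succ0$.

*2) Two test weights.* Let $A=\operatorname{tr}D\le R$ and $B=\operatorname{tr}(DH)$. Taking $D'=\sqrt{B/A}\,D$ in (4) gives $2\Delta\ge(\sqrt A-\sqrt B)^2$, and so
$$\tfrac12(A-B)\le\sqrt{2R\Delta}. \tag{5}$$

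Next, suppose that $\|G\|\ge1+\omega$ with $0<\omega\le1$. Let $v$ be a top left singular vector of $G$, and set $t=v^\top D^{-1}v$ and $\chi=v^\top Hv$. By Cauchy–Schwarz, $\chi\ge(1+\omega)^2+\varepsilon^2t^2$. Take $D'=D+\tau vv^\top$ with $\tau=(\sqrt\chi-1)/t$. With $x=\varepsilon t$, the Sherman–Morrison formula yields
$$2\Delta\ge\frac{\tau\chi}{1+\tau t}-\tau=\frac{(\sqrt\chi-1)^2}{t}\ge\varepsilon\,\frac{\big(\sqrt{(1+\omega)^2+x^2}-1\big)^2}{x}.$$
If $x\le\sqrt\omega$, the last fraction is at least $\omega^{3/2}$. If $x\ge\sqrt\omega$, it is at least $x^3/(1+\sqrt{1+x^2})^2$. This function increases with $x$, so it is at least $\omega^{3/2}/6$. In both cases,
$$\Delta\ge\varepsilon\,\omega^{3/2}/12. \tag{6}$$

*3) The optimality gap.* By (3) and $\|X^\star\|_*\le R$,
$$f(X)-F^\star\le\langle G,X^\star-X\rangle-\|X^\star\|_*\le(\|G\|-1)_+R-\langle G,X\rangle .$$
Since $D\succeq\varepsilon I$, we have $\langle G,X\rangle=B-\varepsilon^2\operatorname{tr}D^{-1}\ge B-d\varepsilon$. Combining this with $V_{k+1}\le f(X)+\frac12(A+B)$ and (5) gives
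$$V_{k+1}-F^\star\le(\|G\|-1)_+R+\sqrt{2R\Delta}+d\varepsilon .$$
Set $e_i=(V_i-F^\star)/R\le1$, and suppose that $Re_{k+1}\ge2d\varepsilon$. Then either $\|G\|\ge1+e_{k+1}/4$ and (6) applies, or $\Delta\ge Re_{k+1}^2/32\ge\varepsilon e_{k+1}/16$. In both cases,
$$e_k-e_{k+1}\ge\frac{\varepsilon_k}{96R}\,e_{k+1}^{3/2}. \tag{7}$$

*4) Summation.* Let $j<k$. If $Re_k<2d\varepsilon_j$, the claim holds. Otherwise, (7) holds at every index $i\in[j,k-1]$. Since $\varepsilon_i\le R$ and $1-(1+x)^{-1/2}\ge0.48x$ on $[0,1/96]$, we obtain
$$e_{i+1}^{-1/2}-e_i^{-1/2}\ge\varepsilon_i/(200R).$$
Summing gives $e_k\le(200R/T_{j,k})^2$.

**Clipped smoothing.** Now let $V_k=f(X_k)+h_{X_kX_k^\top}(D_k)$, which lies between $F(X_k)$ and $F(X_k)+d\varepsilon_k/2$. Since $D_k\succeq\varepsilon_{k+1}I$,
$$V_{k+1}\le\min_X\ f(X)+h_{XX^\top}(D_k)\le V_k\le R.$$
The singular value decomposition of $X_k$ shows that
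$$\|D_k^{-1}X_k\|\le1,\qquad\langle D_k^{-1}X_k,X_k\rangle\ge V_k-f(X_k)-d\varepsilon_k/2.$$
Evaluate the function being minimised at $X_k+t(X^\star-X_k)$, with $t\in[0,1]$. Writing $g_k=V_k-F^\star$ and using $\|X^\star-X_k\|_F\le2R$, we get
$$g_{k+1}\le g_k-t\,(g_k-d\varepsilon_k/2)+2t^2R^2/\varepsilon_k .$$
If $g_k\ge d\varepsilon_k$, the choice $t=g_k\varepsilon_k/(8R^2)$ gives $g_{k+1}\le g_k-\varepsilon_kg_k^2/(32R^2)$. Consequently, if $g_k\ge d\varepsilon_j$, then $1/g_{i+1}-1/g_i\ge\varepsilon_i/(32R^2)$ for $j\le i<k$. Summing concludes the proof. ∎

### A.2 Proof of Proposition 2

All constants in this proof are universal. In particular, they do not depend on $d$, $k$ or the schedule. We take $s_0\le1$ sufficiently small.

*1) The instance.* For $Y\in\mathbb R^{2\times2}$ and $p=(a,b)\in\mathbb R^2$, let
$$\pi(Y)=(a(Y),b(Y))=(Y_{11}-Y_{22},\,Y_{12}+Y_{21}),\qquad E(p)=\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad\rho(p)=\tfrac12(I+E(p)).$$
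Then $\pi(\rho(p))=p$, and $\rho(p)$ has eigenvalues $(1\pm|p|)/2$. Set $\ell=d-3$ and
$$u(Y)=\big(1,\ \sqrt s\,(2-b(Y))\big)\in\mathbb R^{1\times2},\qquad z(Y)=2s\,(2-a(Y)).$$
The affine subspace consists of the block-diagonal matrices
$$X=\operatorname{diag}\Big(Y,\ u(Y),\ \frac{z(Y)}{\ell}I_\ell\Big),\qquad\operatorname{tr}Y=1 .$$
On this subspace, $F(X)=\|Y\|_*+|u(Y)|+|z(Y)|$. We denote the blocks of $X_k$ by $Y_k$, $u_k$ and $(z_k/\ell)I_\ell$.

*2) A barrier function.* Let $\psi(a,b)=2(2-a)+\frac12(2-b)^2$. Its gradient never vanishes, so its minimisers on the closed unit disc form a convex subset of the circle. There is thus a unique one, $p^\star=(a^\star,b^\star)$, and it is a positive multiple of $(2,2-b^\star)$. With $x=b^\star/2\in(0,\frac12]$, we have
$$a^\star+2\log(1-b^\star/2)=2\Big(\frac{x}{1-x}+\log(1-x)\Big)>0 .$$
We can therefore fix $\theta>1$ such that
$$\Lambda(a,b)=a+2\theta\log(1-b/2)$$
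is positive at $p^\star$. On the disc, $\Lambda$ is concave and Lipschitz, and $\Lambda(a,b)\le a-\theta b$. By compactness, there is $c_2>0$ such that
$$|p|\le1\ \text{ and }\ \Lambda(p)\le\Lambda(p^\star)/2\quad\Longrightarrow\quad\psi(p)\ge\psi(p^\star)+c_2. \tag{8}$$

*3) The least squares step.* We show by induction that $D_k$ is positive definite and satisfies
$$D_k=\operatorname{diag}\big(\tau_k\rho(p_k),\ v_k,\ w_kI_\ell\big),\qquad\tfrac25\le\tau_k/v_k\le4,\qquad s\tau_k\le4\ell w_k, \tag{9}$$
where $p_k=(a_k,b_k)$ and $|p_k|<1$. This holds for $k=0$, with $\tau_0=2$, $p_0=0$ and $v_0=w_0=1$.

Given (9), the block $Y=Y_{k+1}$ minimises
$$\frac{\operatorname{tr}(Y^\top\rho(p_k)^{-1}Y)}{2\tau_k}+\frac{s(2-b(Y))^2}{2v_k}+\frac{z(Y)^2}{2\ell w_k}\qquad\text{subject to }\operatorname{tr}Y=1.$$
Stationarity and the trace constraint give
$$Y=\rho(p_k)\big((1-p_k\cdot\xi)I+E(\xi)\big),\qquad\xi=(\xi_a,\xi_b)=s\tau_k\Big(\frac{2z(Y)}{\ell w_k},\ \frac{2-b(Y)}{v_k}\Big). \tag{10}$$
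By (9), $|\xi|\le Cs(1+\|Y\|_F)$. By (10), $\|Y-\rho(p_k)\|_F\le2|\xi|$. Hence $\xi=O(s)$, the matrix $Y_{k+1}$ is invertible, and
$$\pi(Y_{k+1})=p_k+O(s),\qquad s\le z_{k+1}\le7s,\qquad\|Y_{k+1}\|_*,\ |u_{k+1}|\in[1,1+Cs]. \tag{11}$$
So $X_{k+1}$ has rank $d$, and $F(X_{k+1})\le3$. With $\varepsilon=\varepsilon_{k+1}$, inequality (2) gives
$$\max(1,2\varepsilon)\le\tau_{k+1}\le2+2\varepsilon,\qquad\max(1,\varepsilon)\le v_{k+1}\le2+\varepsilon,\qquad\ell w_{k+1}\ge\max(z_{k+1},\ell\varepsilon). \tag{12}$$
These bounds imply (9) at index $k+1$.

*4) The reweighting step.* Define $q_{k+1}$ by $(Y_{k+1}Y_{k+1}^\top)^{1/2}=\|Y_{k+1}\|_*\,\rho(q_{k+1})$. Lemma 1 below gives
$$q_{k+1}=p_k+(1-|p_k|^2)\big(\xi+O(s^2)\big). \tag{13}$$
For $k\ge1$, let $\sigma_1\ge\sigma_2$ be the singular values of $Y_k$, let $\phi_i=\phi_{\varepsilon_k}(\sigma_i)$, and set
$$\mu_k=\phi_2,\qquad t_k=\phi_2-\sigma_2\le\varepsilon_k.$$
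Smoothing preserves eigenvectors. Moreover, $|q_k|=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\ge\frac{\phi_1-\phi_2}{\phi_1+\phi_2}=|p_k|$. Therefore $p_k$ lies on the segment $[0,q_k]$, and
$$|q_k-p_k|=\frac{2\phi_2}{\phi_1+\phi_2}-\frac{2\sigma_2}{\sigma_1+\sigma_2}\le2t_k. \tag{14}$$

*5) Large smoothing.* Let $0\le k<k_1$. By (11), (12) and $\varepsilon_k\ge56s/\ell$, or directly if $k=0$,
$$\frac{2z_{k+1}v_k}{\ell w_k}\le\frac12+14s\le2-b(Y_{k+1}).$$
Thus $\xi_a\le\xi_b$. Also, $\xi_b\ge s/3$ by (9) and (11), so $\xi_a-\theta\xi_b\le-(\theta-1)s/3$. For small $s$, step (13) therefore preserves the half-plane $\{a\le\theta b\}$. Shrinking towards the origin preserves it as well. Since $p_0=0$,
$$\Lambda(p_k)\le0\qquad\text{for all }k\le k_1. \tag{15}$$

*6) Small smoothing.* Let $k\ge k_1$. Then $\varepsilon_k\le56s$, so $\tau_k$ and $v_k$ equal $1+O(s)$. Equations (13) and (14) give $p_k=p_{k-1}+O(s)$, and (11) then gives $z_{k+1}/z_k=1+O(s)$. Since $\ell w_k\ge z_k$,
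$$\xi_a\le2s+O(s^2),\qquad\xi_b=s(2-b_k)+O(s^2).$$
As $\nabla\Lambda(p_k)=(1,-2\theta/(2-b_k))$, we get $\nabla\Lambda(p_k)\cdot\xi\le-2(\theta-1)s+O(s^2)$. Concavity and (13) imply $\Lambda(q_{k+1})\le\Lambda(p_k)$. By (14),
$$\Lambda(p_{k+1})\le\Lambda(p_k)+Ct_{k+1}. \tag{16}$$

It remains to bound $t_{k+1}$. The least eigenvalue of $\rho(p_k)$ is $\mu_k/\tau_k$, so (10) gives
$$\sigma_2(Y_{k+1})\ge(1-Cs)\mu_k .$$
For clipped smoothing, $\mu_k\ge\varepsilon_k\ge\varepsilon_{k+1}$, and hence $t_{k+1}\le Cs\,\varepsilon_{k+1}$. For soft smoothing, $\mu_{k+1}^2\ge(1-Cs)^2\mu_k^2+\varepsilon_{k+1}^2$. Since the schedule is nonincreasing, for $i\ge1$ we have
$$\mu_{k_1+i}^2\ge\varepsilon_{k_1+i}^2\sum_{n=0}^{i}(1-Cs)^{2n}\ge c\,\varepsilon_{k_1+i}^2\min(i,1/s).$$
In the soft case we also have $t_j\le\varepsilon_j^2/\mu_j$. For both smoothings, it follows that $t_{k_1+i}\le C\varepsilon_{k_1+i}\gamma_i$.

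*7) Conclusion.* By (15) and (16), $\Lambda(p_{k-1})\le C\Gamma_k$ for all $k\ge1$. If $\Gamma_k\le c_0$ with $c_0$ small enough, then (8) applies to $p_{k-1}$. By (11),
$$F(X_k)\ge1+|u_k|+z_k=2+s\,\psi(p_{k-1})+O(s^2).$$
The feasible choice $Y=\rho(p^\star)$ gives $F^\star\le2+s\,\psi(p^\star)$. Hence $F(X_k)-F^\star\ge c_2s-Cs^2>c_0s$, after decreasing $c_0$ and $s_0$ if necessary. ∎

### A.3 Proof of Proposition 3

Write $\mathcal Q=\mathcal A^*\mathcal A$ and $B=\mathcal A^*y$. The least squares step is
$$X(D)=DG(D),\qquad G(D)=(\mathrm{Id}+\mathcal QD)^{-1}B,$$
where $D$ acts by left multiplication. A product of two positive semidefinite operators has nonnegative spectrum. These maps, and $S(D)=X(D)X(D)^\top$, are therefore analytic on a neighbourhood of the positive semidefinite cone.

Since $G^\star$ is a subgradient of the nuclear norm at $X^\star$, there are orthonormal bases in which
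$$X^\star=\operatorname{diag}(P^\star,0),\qquad G^\star=\operatorname{diag}(I_r,K),\qquad\|K\|<1/\sqrt2,$$
with $P^\star\succ0$ diagonal. The $d\times d$ matrix $D^\star=\operatorname{diag}(P^\star,0)$ satisfies $G(D^\star)=G^\star$ and $X(D^\star)=X^\star$. Near $D^\star$, we use the coordinates
$$D=U(\Theta)\operatorname{diag}(P,N)\,U(\Theta)^\top,\qquad U(\Theta)=\exp\begin{pmatrix}0&-\Theta^\top\\\Theta&0\end{pmatrix}, \tag{17}$$
where $\Theta\in\mathbb R^{(d-r)\times r}$ and $P,N$ are symmetric. At $(0,P^\star,0)$, the differential has blocks $\dot P$, $\dot\Theta P^\star$ and $\dot N$. It is invertible, so (17) is an analytic chart.

*1) Reduction to a local statement.* By Lemma 3, for almost every $D_0$ all iterates have rank $d$. For such a run, $V_k$ is nonincreasing by (4), so $F(X_k)$ converges. Suppose that its limit is $F^\star$. Coercivity and uniqueness give $X_k\to X^\star$, and hence $D_k\to D^\star$. By (18) in Lemma 2 and summability of the schedule, the sequence $\|N_k\|_F$, defined for large $k$, is summable.

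Take $\mathcal U$ and $\bar\varepsilon$ from Lemma 2, and let $\zeta>0$ be a small constant. For $j$ with $\varepsilon_j\le\bar\varepsilon$, let $\Sigma_j$ be the Borel set of weights whose orbit from time $j$ stays in $\mathcal U$, converges to $D^\star$, and satisfies $\sum_{k\ge j}\|N_k\|_F\le\zeta$. Every run as above has $D_j\in\Sigma_j$ for some $j$. By Lemma 3, it suffices to show that each $\Sigma_j$ is null.

*2) At most one subspace succeeds.* Take two points of $\Sigma_j$ with the same coordinates $(P,N)$, and let $\Delta$ denote differences between their orbits. Set
$$M=\sup_{k\ge j}\big(\|\Delta\Theta_k\|_F+\|\Delta P_k\|_\circ\big)<\infty.$$
The constants $C_1,C_2,C_3$ below do not depend on $\zeta$ or $j$.

- Since $\Delta N_j=0$, summing (21) gives $\sum_{k\ge j}\|\Delta N_k\|_F\le C_1\zeta M$.
- Since $\Delta\Theta_k\to0$, summing (19) from $k$ to infinity gives $\|\Delta\Theta_k\|_F\le C_2\zeta M$.
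- Since $\Delta P_j=0$, iterating (20) gives $\|\Delta P_k\|_\circ\le C_3\zeta M$.

For $\zeta<1/(C_2+C_3)$, this forces $M=0$. Thus each value of $(P,N)$ admits at most one $\Theta$ in $\Sigma_j$. As $r(d-r)\ge1$, Fubini's theorem shows that $\Sigma_j$ is null. ∎

## B Auxiliary proofs

### B.1 One step in the disc

**Lemma 1.** *Let $|p|<1$ and $|\xi|<1/2$. Set $g=1-p\cdot\xi$ and $Y=\rho(p)(gI+E(\xi))$. Then $(YY^\top)^{1/2}=\|Y\|_*\,\rho(q)$, where*
$$q=p+(1-|p|^2)\,\frac{g\xi+|\xi|^2p}{1+|p|^2|\xi|^2-(p\cdot\xi)^2}.$$

*Proof.* Write $\rho=\rho(p)$ and $\nu=1-|p|^2=4\det\rho$. Let
$$H=(gI+E(\xi))^2=(g^2+|\xi|^2)I+2gE(\xi),\qquad h=\operatorname{tr}(\rho H)=1+|\xi|^2-(p\cdot\xi)^2 .$$
Every $2\times2$ matrix satisfies $M+\operatorname{adj}M=(\operatorname{tr}M)I$. Applying this to $\rho H$ and multiplying on the right by $\rho$ gives
$$YY^\top=\rho H\rho=h\rho-\tfrac\nu4\operatorname{adj}H.$$
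Hence $\pi(YY^\top)=hp+\nu g\xi$. Since $\det Y=\frac\nu4(g^2-|\xi|^2)>0$,
$$\|Y\|_*^2=\operatorname{tr}(YY^\top)+2\det Y=h-\nu|\xi|^2 .$$
By Cayley–Hamilton, $\pi(M^2)=(\operatorname{tr}M)\,\pi(M)$. Taking $M=(YY^\top)^{1/2}$ gives $q=\pi(YY^\top)/\|Y\|_*^2$, which is the stated formula. ∎

### B.2 Estimates near the solution

We use the notation of Appendix A.3. Let $\|Z\|_\circ=\|(P^\star)^{-1/2}Z\|_F$, and let the subscript $+$ denote one iteration with soft smoothing at level $\varepsilon$.

**Lemma 2.** *Under Assumption 2, there are a product of balls $\mathcal U$ around $(0,P^\star,0)$ and constants $\bar\varepsilon>0$, $\kappa<1$ and $C$ with the following property. For $\varepsilon\le\bar\varepsilon$ and any two weights $(\Theta,P,N)$ and $(\tilde\Theta,\tilde P,\tilde N)$ in $\mathcal U$, with $\nu=\|N\|_F+\|\tilde N\|_F$,*
$$\|N_+\|_F\le\kappa\|N\|_F+\sqrt d\,\varepsilon, \tag{18}$$
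$$\|\Delta\Theta_+-\Delta\Theta\|_F\le C\nu\big(\|\Delta\Theta\|_F+\|\Delta P\|_\circ\big)+C\|\Delta N\|_F, \tag{19}$$
$$\|\Delta P_+\|_\circ\le\kappa\|\Delta P\|_\circ+C\big(\|\Delta\Theta\|_F+\|\Delta N\|_F\big), \tag{20}$$
$$\|\Delta N_+\|_F\le\kappa\|\Delta N\|_F+C\nu\big(\|\Delta\Theta\|_F+\|\Delta P\|_\circ\big). \tag{21}$$

*Proof.* Formula (17) is also a chart near $S(D^\star)=(D^\star)^2$. We can thus write
$$S(D)=U(\Theta')\operatorname{diag}(P'^2,LL^\top)\,U(\Theta')^\top,$$
where $P'\succ0$ and $L$ consists of the last $d-r$ rows of $U(\Theta')^\top X(D)$. The maps $\Theta'$, $P'$ and $L$ are analytic in $(\Theta,P,N)$, and
$$\Theta_+=\Theta',\qquad P_+=(P'^2+\varepsilon^2I)^{1/2},\qquad N_+=(LL^\top+\varepsilon^2I)^{1/2}.$$

*1) Freezing.* If $N=0$, the range of $X(D)=DG(D)$ lies in the span of the first $r$ columns of $U(\Theta)$. Then $\Theta'=\Theta$ and $L=0$. The derivatives of $\Theta'-\Theta$ and $L$ with respect to $(\Theta,P)$ are therefore $O(\|N\|_F)$. The mean value inequality gives (19).

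*2) The small block.* At $D^\star$, differentiation gives
$$\dot X=\dot DG^\star-D^\star\mathcal Q\dot X. \tag{22}$$
For $\dot D=\operatorname{diag}(0,\dot N)$, the last $d-r$ rows of $\dot X$ are $(0,\dot NK)$. The lower left block of $\dot S$ then vanishes, so $\dot\Theta'=0$ and $\dot L=(0,\dot NK)$. On a small enough $\mathcal U$, the derivative $\partial_NL$ thus has norm at most $\kappa/\sqrt2$ for some $\kappa<1$. Since $L=0$ when $N=0$, this gives (18).

The Araki–Yamagami inequality [1] states that
$$\|(ZZ^\top)^{1/2}-(\tilde Z\tilde Z^\top)^{1/2}\|_F\le\sqrt2\,\|Z-\tilde Z\|_F$$
for any two matrices of the same size, the rectangular case following by padding with zeros. With $Z=(L,\varepsilon I)$, it gives $\|\Delta N_+\|_F\le\sqrt2\|\Delta L\|_F$. The bounds on the derivatives of $L$ then give (21).

*3) The large block.* Let $\dot D=\operatorname{diag}(\dot P,0)$ with $\dot P\ne0$ symmetric. By (22), only the first $r$ rows of $\dot X$ can be nonzero. Call them $T$. Pairing these rows of (22) with $(P^\star)^{-1}T$ gives
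$$\|T\|_\circ^2+\|\mathcal A\dot X\|_2^2=\langle T,(\dot P,0)\rangle_\circ .$$
Suppose that $\|T\|_\circ\ge\|\dot P\|_\circ$. Cauchy–Schwarz then forces $T=(\dot P,0)$ and $\mathcal A\dot X=0$. Since $G^\star$ lies in the range of $\mathcal A^*$, we get $\operatorname{tr}\dot P=\langle G^\star,\dot X\rangle=0$. So $X^\star+t\dot X$ is a minimiser for small $t$, which contradicts uniqueness. Hence $\|T\|_\circ<\|\dot P\|_\circ$.

The upper left block of $\dot S$ gives $\dot P'P^\star+P^\star\dot P'=\dot X_{11}P^\star+P^\star\dot X_{11}^\top$. Writing $\sigma_i=P^\star_{ii}$, this reads
$$\dot P'_{ij}=\frac{\sigma_j\dot X_{ij}+\sigma_i\dot X_{ji}}{\sigma_i+\sigma_j},\qquad1\le i,j\le r.$$
This is the $\circ$-orthogonal projection of the block $\dot X_{11}$ onto symmetric matrices. Therefore $\|\dot P'\|_\circ\le\|T\|_\circ<\|\dot P\|_\circ$, and $\partial_PP_+$ has norm less than $1$ at $D^\star$ when $\varepsilon=0$. Since $P_+$ is jointly analytic in $(\Theta,P,N,\varepsilon)$, (20) follows after shrinking $\mathcal U$ and $\bar\varepsilon$ and increasing $\kappa<1$ if needed. ∎

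### B.3 Null sets

**Lemma 3.** *Under Assumption 2, fix a schedule and use soft smoothing. For almost every $D_0\succ0$, all iterates have rank $d$. Moreover, for every $j$ and every null set $\Sigma$ of symmetric matrices, the set $\{D_0:D_j\in\Sigma\}$ is null.*

*Proof.* As $t\downarrow0$, the differential of $S(D)=DG(D)G(D)^\top D$ at $tI$ is
$$\dot D\mapsto t\,(\dot DBB^\top+BB^\top\dot D)+O(t^2\|\dot D\|_F).$$
It is invertible for small $t>0$, because $BB^\top\succ0$. The Jacobian determinant of $S$ is thus a nonzero analytic function on the connected cone $\{D\succ0\}$, and its zero set is null. Off this set, $S$ is a local diffeomorphism. Preimages of null sets under $S$ are therefore null. This applies in particular to the set of singular matrices.

On positive definite matrices, the map $S\mapsto(S+\varepsilon^2I)^{1/2}$ has the smooth inverse $D\mapsto D^2-\varepsilon^2I$, so it also pulls null sets back to null sets. Both claims follow by induction on the number of iterations. ∎
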